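# The Time–Accuracy Trade-off in Asynchronous Distributed Optimization with Redundancy in Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long asynchronous distributed optimization takes when the agents' cost functions are redundant. A server queries $n$ agents for gradients, and in each round an arbitrary set of $r\le n/2$ agents fails to answer. Under $(r,\epsilon)$-redundancy, any $n-r$ agents determine the solution up to distance $\epsilon$, so error $O(\epsilon)$ is the natural target. We show that reaching it can take exponential time. For smooth convex costs with condition number $\kappa$ and any $C\ge2$, the number of rounds needed for error $C\epsilon$ is

$$\Big(1+\frac{\min\{\Phi,n\}}{r}\Big)^{\Theta(r)},\qquad \Phi=\Big(\frac{r\kappa}{nC^2}\Big)^{1/3},$$

up to a polynomial factor. The lower bound holds for all randomized first-order algorithms, in polynomial dimension, against a schedule known in advance. A deterministic algorithm matches it. Consequently, for budgets $T$ between a polynomial and $e^{\Theta(r)}$, the optimal error is $\Theta\big(\epsilon+\epsilon\sqrt{r\kappa/(n\ln^3T)}\big)$. The result separates asynchrony exponentially from synchronous crash failures.

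## 1 Introduction

In multi-agent optimization, each agent $i\in[n]=\{1,\dots,n\}$ holds a cost function $Q_i:\mathbb R^d\to\mathbb R$, and a server seeks the minimizer of their sum. For a set $S$ of agents, write

$$Q_S=\frac1{|S|}\sum_{i\in S}Q_i,\qquad x_S=\arg\min_x Q_S(x),\qquad x^*=x_{[n]}.$$

Our assumptions will make the relevant minimizers unique.

An asynchronous server does not wait for the $r$ slowest agents, called *stragglers*. We model this in rounds. In round $t$ the server lists finitely many query points. An adversary picks a set $S^t$ of $n-r$ agents, and the server receives $Q_i$ and $\nabla Q_i$ at every listed point, for every $i\in S^t$. The other agents are *silent* in that round. The server may store all answers and repeat old queries. Throughout, $1\le r\le n/2$.

**Redundancy in cost functions:** Some agents may never answer, so $x^*$ can be approximated only if the others carry enough information about it. Liu, Gupta and Vaidya [1] expressed this by the following condition.

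**Definition 1 ($(r,\epsilon)$-redundancy [1]).** The costs are $(r,\epsilon)$-redundant if $\|x_S-x^*\|\le\epsilon$ whenever $|S|\ge n-r$.

They showed that gradient descent on the first $n-r$ replies reaches error $2r\kappa\epsilon/(1-r\kappa/n)$, provided that the condition number satisfies $\kappa<n/r$. Definition 1 suggests that much more is possible, since minimizing any one $Q_S$ gives error $\epsilon$. In a synchronous system with $r$ crashes this is easy: restarting an accelerated method after each crash gives error $2\epsilon$ in $\tilde O(r\sqrt\kappa)$ rounds. We ask whether an asynchronous server can also obtain this accuracy efficiently.

**Our contributions:** In general it cannot, and we determine the cost of every accuracy. For $C\ge2$, define

$$\Phi=\Big(\frac{r\kappa}{nC^2}\Big)^{1/3},\qquad \mathsf E=r\ln\Big(1+\frac{\min\{\Phi,n\}}r\Big).\tag{1}$$

Theorems 1 and 2 show that error $C\epsilon$ costs $e^{\Theta(\mathsf E)}$ rounds, up to a polynomial factor. The same holds for the total number of gradient evaluations. There are three regimes.

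| Range | Cost, up to a polynomial factor |
|---|---|
| $\Phi\le r$ | $2^{\Theta(\Phi)}$ |
| $r\le\Phi\le n$ | $(2\Phi/r)^{\Theta(r)}$ |
| $\Phi\ge n$ | $\binom nr^{\Theta(1)}$ |

For example, with $r=n/2$ and $\kappa=n^3$, error $O(\epsilon)$ takes $2^{\Theta(n)}$ rounds. In the range $\kappa<n/r$ studied in [1], error $2\epsilon$ takes polynomial time.

The upper bound is attained by Algorithm 1. It runs many *threads* at once. A thread, specified in Section 3, is attached to a fixed set $S$ and tries to move the current estimate closer to $x_S$.

> **Algorithm 1: Racing threads under $(r,\epsilon)$-redundancy**
>
> The server starts from $y=x^0$ and $\rho=R$, where $R\ge\|x^0-x^*\|$. While $\rho>C\epsilon$, it repeats the two steps below. It then outputs $y$.
>
> **Step 1 (race):** In each round $t$, list $y$ and all points requested by the running threads. At the end of the round, start a new thread for the set $S^t$. When some thread returns a point $y^+$, discard all threads.
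>
> **Step 2 (update):** If $C<8$, set $y\leftarrow y^+$ and $\rho\leftarrow7\rho/8$. Otherwise let $v$ be the unit vector along $y^+-y$ (any unit vector if $y^+=y$), and set $y\leftarrow y+(2\rho/C)v$ and $\rho\leftarrow\rho\sqrt{1-4/C^2}$.

### 1.1 Applicability to fully asynchronous systems

Algorithm 1 only ever waits for $n-r$ replies, so it runs in any asynchronous system with at most $r$ crashes.

Conversely, consider a server that sends individual requests at arbitrary times and reacts to each reply. A scheduler can impose rounds on it by completing, in round $t$, exactly the requests then pending at agents of $S^t$. A server that tolerates $r$ crashes cannot wait only for the remaining agents. Hence every round before its output contains an evaluation, and our lower bound on rounds also bounds its total number of gradient evaluations. This covers stale gradients. It also covers local gradient steps, which the server could prescribe one at a time.

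## 2 Related work

*Redundancy.* The closest work is [1] and its sequel [2], which treats stochastic gradients and Byzantine agents and retains the above error bound for stragglers. Both analyze specific gradient methods. For Byzantine faults, [3] obtains error $2\epsilon$ from a similar condition by collecting entire cost functions and examining all large subsets. These papers give no lower bound on running time.

*Stragglers.* Su and Vaidya [4] minimize a weighted sum of scalar costs under asynchrony and crashes. Su, Xiang, Xu and Yang [5] find the minimax error under adversarial unavailability when the agents' gradients have bounded dissimilarity. Their optimal error is approached at the usual polynomial rates. Lower bounds are also known for prescribed delays or worker speeds [6, 7], most recently under similarity and interpolation assumptions [8]. Those bounds are polynomial in the problem parameters. Gradient coding [9] avoids the difficulty by replicating data. We know of no earlier superpolynomial lower bound for the problem considered here.

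*Techniques.* Hiding a chain of random directions is a standard method for oracle lower bounds [10, 11]. A long path with tree-like shortcuts, analyzed through a moving cut, comes from lower bounds for distributed graph algorithms [12, 13]. We add an assignment of shortcuts to agents, together with a convex gating mechanism, under which all subsets of $n-r$ agents agree on the solution.

Our threads use the accelerated proximal scheme of Monteiro and Svaiter [14]. They freeze expensive gradients as in gradient sliding [15]. Their analysis uses virtual iterates [16] and absorbs stale gradients into Bregman terms, as in [17]. The new ingredients are the race and a choice of waiting thresholds that loses only a constant in the exponent. With equal thresholds, the bound for the race is a binomial coefficient reminiscent of the skew set-pair inequality [18].

## 3 Exploiting redundancy in optimal time

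We make the following assumptions and write $\kappa=\mu/\gamma$.

**Assumption 1.** Each $Q_i$ is convex, and $\nabla Q_i$ is $\mu$-Lipschitz.

**Assumption 2.** $Q_S$ is $\gamma$-strongly convex whenever $|S|\ge n-r$.

An instance is *admissible* if it satisfies both assumptions, is $(r,\epsilon)$-redundant, and has $\|x^0-x^*\|\le R$. The server knows $\mu$, $\gamma$, $R$ and $\epsilon>0$. All constants in asymptotic notation are absolute.

A thread for $S$ makes a sequence of *requests*. A request is a list of points with a *threshold* $\beta>0$. It is repeated in every round until fewer than $\beta$ agents of $S$ have yet to answer it. It is then *served*, and the thread continues. Thus threshold $1$ waits for all of $S$. Any single thread may wait forever, but the adversary cannot delay all threads for long.

**Lemma 1.** *Suppose every thread makes $L$ requests, with fixed thresholds $\beta_1,\dots,\beta_L$. Let*

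$$Z=\#\Big\{m\in\mathbb Z_{\ge0}^L:\ \sum_{j}m_j\lceil\beta_j\rceil\le r\Big\}.$$

*Then a race lasts at most $1+L\min\{Z,\binom nr\}$ rounds.*

Small thresholds are therefore expensive, and we design threads that rarely use them.

### 3.1 Proximal steps with missing agents

Fix the set $S$ of a thread. Put $f_i=Q_i/(n-r)$, $\ell=\mu/(n-r)$ and $f_U=\sum_{i\in U}f_i$. Each $\nabla f_i$ is $\ell$-Lipschitz, and $f_S=Q_S$.

The procedure $\mathsf{Solve}(U,w,\phi)$ takes a set $U\subseteq S$, a point $w$ at which $\nabla f_i$ is known for all $i\in U$, and a known quadratic $\phi$ with Hessian $\nu I$, where $\nu>0$. If $\nu\ge4\mu$, it returns $w-\nabla(f_U+\phi)(w)/\nu$. Otherwise it sets $v_0=w$, performs the following for $h=0,\dots,9$, and returns $v_{10}$.

1. Request $v_h$ with threshold $\nu/(32\ell)$. Let $U_h$ be the agents of $U$ that answered.
2. Set $v_{h+1}=\mathsf{Solve}(U_h,v_h,\phi_h)$, where
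$$\phi_h(x)=\phi(x)+\langle\nabla f_{U\setminus U_h}(w),x\rangle+\tfrac\nu2\|x-v_h\|^2.$$

**Lemma 2.** *The output $x$ of $\mathsf{Solve}(U,w,\phi)$ satisfies $\|\nabla(f_U+\phi)(x)\|\le\frac\nu4\|x-w\|$.*

### 3.2 Acceleration using gradients from past iterations

Let $\pi(j)$ be the largest power of two dividing $j$. Set

$$b=\lceil r/\Phi\rceil,\qquad k=\big\lceil2^{13}\sqrt{b\Phi^3/r}\,\big\rceil,\qquad\lambda=2^{12}b\ell,$$

$$a_j=\frac j{2\lambda},\qquad A_j=\sum_{l=1}^ja_l=\frac{j(j+1)}{4\lambda},\qquad\lambda_j=\frac{A_j}{a_j^2}\ge\lambda.$$

Let $b_1=b_2=1$, and let $b_j=b/\pi(j)^8$ for $j\ge3$. The thread starts from $x_0=y$ and performs the following for $j=1,\dots,k$.

**(a)** Request $x_0,\dots,x_{j-1}$ with threshold $b_j$. For $i\in S$, let $t_i+1$ be the latest iteration whose request (a) agent $i$ answered. Set

$$\tilde z=y-\sum_{l=1}^{j-1}a_l\sum_{i\in S}\nabla f_i(x_{\min\{l,t_i\}}),\qquad w=\frac{A_{j-1}x_{j-1}+a_j\tilde z}{A_j}.$$

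**(b)** Request $w$ with threshold $b_j$. Let $U$ be the agents of $S$ that answered both (a) and (b) in this iteration.

**(c)** Set $x_j=\mathsf{Solve}(U,w,\phi)$, where

$$\phi(x)=\sum_{i\in S\setminus U}\langle\nabla f_i(x_{t_i}),x\rangle+\frac{\lambda_j}2\|x-w\|^2.$$

Finally, the thread requests $x_1,\dots,x_k$ with threshold $1$ and returns

$$y^+=\frac{z_k+\gamma A_kx_k}{1+\gamma A_k},\qquad\text{where }z_j=y-\sum_{l=1}^ja_l\nabla Q_S(x_l).$$

The vector $\tilde z$ is recomputed in every iteration. When a late agent answers, all its stale contributions are replaced by the correct ones.

**Lemma 3.** *Under Assumptions 1 and 2, $\|y^+-x_S\|^2\le\|y-x_S\|^2/(1+2^{10}/C^2)$.*

The three lemmas give the upper bound.

**Theorem 1.** *Let $C\ge2$. On every admissible instance and against every adaptive adversary, Algorithm 1, run with parameter $\min\{C,8\sqrt\kappa\}$, outputs a point within $C\epsilon$ of $x^*$. Its number of rounds and its total number of query points are both at most*

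$$(n\kappa)^{O(1)}\,e^{O(\mathsf E)}\,\ln(2+R/\epsilon).$$

Intuitively, the winner of a race supplies a direction that is well aligned with $x_S-y$ for some $S$. Far from $x^*$, redundancy makes it aligned with $x^*-y$ as well. The proofs are in Appendices A–C.

## 4 A matching lower bound

**Theorem 2.** *There are absolute constants $c,c'>0$ with the following property. Let $C\ge2$, $r\ge16$, $\Phi\ge2^{14}$, $R\ge3C\epsilon$, $\mathcal N\ge1$ and $d\ge n+c'\kappa^5\ln(n\mathcal N)$. There is a fixed schedule $S^1,S^2,\dots$ such that every randomized algorithm with at most $e^{c\mathsf E}$ rounds and $\mathcal N$ query points fails on some admissible instance in $\mathbb R^d$: with probability at least $0.99$, its output is farther than $C\epsilon$ from every $x_S$ with $|S|\ge n-r$, including $x^*$.*

If $r<16$ or $\Phi<2^{14}$, then $e^{\mathsf E}$ is polynomial in $n$. Hence Theorems 1 and 2 match for all $r\le n/2$ and all $\kappa$, up to the polynomial factor and the constant in the exponent. Since $\mathsf E\le\Phi\le\kappa$, the dimension can be polynomial in $n$ and $\kappa$ even when $\mathcal N=e^{O(\mathsf E)}$.

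Intuitively, the direction of $x^*$ is hidden at the end of an exponentially long chain. The chain has shortcuts arranged along a tree of depth $q$, and each shortcut is known to about $r/q$ agents. Every set of $n-r$ agents has a short route to the end, which makes the costs redundant. However, at most $q$ shortcuts pass over any one position. The schedule silences their owners, so the server advances by one link per round.

The condition number pays three factors of $q$. One comes from the small share of agents owning a shortcut, one from the length of the route, and one from the number of directions in which the points $x_S$ differ. This explains the cube root in (1). The proof is in Appendix D.

Let $\mathrm{err}(T)$ be the infimum of the errors that can be guaranteed with probability $2/3$ using $T$ rounds and $T$ query points, in the worst case over dimensions, admissible instances and schedules.

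**Corollary 1.** *There is an absolute constant $c_1$ such that, if $R\ge3\sqrt\kappa\,\epsilon$ and $(n\kappa\ln(2+R/\epsilon))^{c_1}\le T\le e^{r/c_1}$, then*

$$\mathrm{err}(T)=\Theta\Big(\epsilon+\epsilon\sqrt{\frac{r\kappa}{n\ln^3T}}\Big).$$

### 4.1 The case without redundancy

Without redundancy, one may still ask for progress toward the minimizer of some $n-r$ agents. Consider the task of finding $x$ with $\|x-x_S\|\le\|x^0-x_S\|/16$ for some $S$ with $|S|\ge n-r$.

Lemmas 1–3 do not use redundancy, so one race with $C=2$ solves this task. Conversely, on the instances of Theorem 2 with $C=2$ and $R=6\epsilon$, a solution would lie within $7\epsilon/16$ of $x_S$. The task therefore also costs $e^{\Theta(\mathsf E)}$, evaluated at $C=2$, up to a polynomial factor.

## 5 Summary

We have characterized the time needed to turn $(r,\epsilon)$-redundancy into accuracy in an asynchronous system. Error $C\epsilon$ is attainable in polynomial time exactly when $\mathsf E=O(\ln(n\kappa))$. Beyond this threshold the responding agents still determine the solution, but no first-order algorithm can extract it quickly.

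**Discussion on limitations:** The constants are large and have not been optimized. The polynomial factor is not determined, so the results do not give the exact complexity for constant $r$. Unlike [1], we assume that each individual cost is convex. This strengthens Theorem 2 but restricts Theorem 1. We consider exact gradients and no Byzantine agents. Finally, the lower bound concerns first-order access and worst-case schedules. It does not apply when agents can send their entire cost functions to the server.

## References

[1] S. Liu, N. Gupta, N. H. Vaidya. Asynchronous distributed optimization with redundancy in cost functions. arXiv:2106.03998, 2021.

[2] S. Liu, N. Gupta, N. H. Vaidya. Impact of redundancy on resilience in distributed optimization and learning. ICDCN, 2023. arXiv:2211.08622.

[3] S. Liu, N. Gupta, N. H. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. PODC, 2021.

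[4] L. Su, N. H. Vaidya. Fault-tolerant multi-agent optimization: Part III. arXiv:1509.01864, 2015.

[5] L. Su, M. Xiang, J. Xu, P. Yang. Federated learning in the presence of adversarial client unavailability. arXiv:2305.19971, 2023.

[6] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[7] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[8] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

[9] R. Tandon, Q. Lei, A. G. Dimakis, N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. ICML, 2017.

[10] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

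[11] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[12] D. Peleg, V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. SIAM J. Comput., 2000.

[13] A. Das Sarma et al. Distributed verification and hardness of distributed approximation. SIAM J. Comput., 2012.

[14] R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

[15] G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

[16] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017.

[17] G. Lan, Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. SIAM J. Optim., 2018.

[18] P. Frankl. An extremal problem for two families of sets. European J. Combin., 1982.

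[19] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[20] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## A Appendix: Proof of Lemma 1

Imagine that the race continues forever, and put $w_j=\lceil\beta_j\rceil$. For $0\le j\le L$ and an integer $u\le r$, let $f(j,u)$ be the supremum of the lengths of intervals $I$ of rounds such that

1. at least $r-u$ agents are silent throughout $I$, and
2. no thread started in $I$ has had $j$ requests served by the end of $I$.

Then $f(0,u)=0$, and $f(j,u)=0$ for $u<0$. We claim that, for $j\ge1$ and $u\ge0$,

$$f(j,u)\le f(j-1,u)+1+f(j,u-w_j).\tag{2}$$

Take such an interval $I$. Let $I_2$ be its longest nonempty suffix throughout which at least $r-u+w_j$ agents are silent, or let $I_2$ be empty if there is none. Then $|I_2|\le f(j,u-w_j)$, and we are done if $I_2=I$. Otherwise, write $I$ as a prefix $I_1$, followed by one round $t$, followed by $I_2$.

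Fewer than $r-u+w_j$ agents are silent throughout $\{t\}\cup I_2$. At least $r-u$ of them are silent throughout $I$, and so belong to the set of no thread started in $I$. Thus every such thread hears from all but fewer than $w_j$ of its agents during $\{t\}\cup I_2$.

If a thread started in $I_1$ had $j-1$ requests served by the end of $I_1$, its $j$-th request would therefore be served by the end of $I$. This contradicts condition 2. Hence $|I_1|\le f(j-1,u)$, which proves (2).

Let $Z_j(u)$ count the vectors $m\in\mathbb Z_{\ge0}^j$ with $\sum_lm_lw_l\le u$. For $u\ge0$ we have $Z_{j-1}(u)\ge1$ and $Z_j(u)=Z_{j-1}(u)+Z_j(u-w_j)$. Induction in (2) gives $f(j,u)\le jZ_j(u)$. Taking $j=L$ and $u=r$ shows that some thread finishes within $LZ+1$ rounds.

For the other bound, some set occurs $L+1$ times among the first $L\binom nr+1$ sets $S^t$. The thread started at its first occurrence, until it finishes, has a request served at each later occurrence. ∎

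## B Appendix: Proofs of Lemmas 2 and 3

### B.1 Proof of Lemma 2

Let $G=f_U+\phi$. If $\nu\ge4\mu$, the output satisfies $\nabla G(x)=\nabla f_U(x)-\nabla f_U(w)$. This has norm at most $\mu\|x-w\|\le\frac\nu4\|x-w\|$.

Otherwise, we may assume by induction that the lemma holds for the recursive calls, whose Hessian is $2\nu I$. Put $d_h=v_{h+1}-v_h$. The threshold ensures that $\nabla f_{U\setminus U_h}$ is $\nu/32$-Lipschitz. Therefore

$$\|\nabla G(v_{h+1})+\nu d_h\|\le\tfrac\nu2\|d_h\|+\tfrac\nu{32}\|v_{h+1}-w\|.\tag{3}$$

Let $x_G$ minimize $G$, and put $e_h=\|v_h-x_G\|$. Take the inner product of the vector in (3) with $v_{h+1}-x_G$. Since $G$ is $\nu$-strongly convex,

$$e_{h+1}^2+\tfrac12\big(e_{h+1}^2-e_h^2+\|d_h\|^2\big)\le e_{h+1}\Big(\tfrac12\|d_h\|+\tfrac1{32}(e_{h+1}+e_0)\Big).$$

The right side is at most $\frac12\|d_h\|^2+(\frac18+\frac1{32}+\frac14)e_{h+1}^2+2^{-10}e_0^2$. Hence $e_{h+1}^2\le\frac12e_h^2+2^{-10}e_0^2$, and so $e_h^2\le(2^{-h}+2^{-9})e_0^2$.

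In particular $e_9,e_{10}\le e_0/16$, which gives $\|d_9\|\le e_0/8\le\frac2{15}\|v_{10}-w\|$. By (3),

$$\|\nabla G(v_{10})\|\le\nu\Big(\tfrac32\cdot\tfrac2{15}+\tfrac1{32}\Big)\|v_{10}-w\|\le\tfrac\nu4\|v_{10}-w\|.\qquad∎$$

### B.2 Proof of Lemma 3

Define $g_h=\nabla Q_S(x_h)$, $\delta_{i,h}=\nabla f_i(x_h)-\nabla f_i(x_{h-1})$, and

$$D_h=Q_S(x_{h-1})-Q_S(x_h)-\langle g_h,x_{h-1}-x_h\rangle.$$

A convex function $f$ with $\ell$-Lipschitz gradient satisfies

$$f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge\frac{\|\nabla f(x')-\nabla f(x)\|^2}{2\ell}$$

by [19, Theorem 2.1.5]. Summing over $S$ gives

$$\sum_{i\in S}\|\delta_{i,h}\|^2\le2\ell D_h.\tag{4}$$

**First**, we bound the effect of stale gradients. Fix an iteration $j$. Put $t_i'=j$ for $i\in U$ and $t_i'=t_i$ otherwise, and define

$$\tilde g=\sum_{i\in S}\nabla f_i(x_{t_i'}),\qquad\tilde z'=\tilde z-a_j\tilde g,\qquad X_h=\{i\in S:t_i'<h\}.$$

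Agents in $U$ have $t_i=j-1$. Telescoping each stale gradient therefore gives

$$\tilde z-z_{j-1}=\sum_{h=1}^{j-1}(A_{j-1}-A_{h-1})\sum_{i\in X_h}\delta_{i,h},\qquad \tilde z'-z_j=\sum_{h=1}^{j}(A_j-A_{h-1})\sum_{i\in X_h}\delta_{i,h}.$$

Since $b_1=b_2=1$, the set $X_1$ is empty. For $h\ge2$, write $p=j-h+1$. We claim that $|X_h|\le256b/p^8$.

If $p=1$, then $|X_h|=|S\setminus U|\le2b$. If $p\ge2$, every agent of $X_h$ missed request (a) in iterations $h+1,\dots,j$. One of these $p-1$ consecutive indices is divisible by a power of two that is at least $p/2$. Its threshold is at most $b(2/p)^8$, which proves the claim.

Also $A_j-A_{h-1}\le pj/(2\lambda)\le p^2h/(2\lambda)$. By (4) and the Cauchy–Schwarz inequality, both $\|\tilde z-z_{j-1}\|$ and $\|\tilde z'-z_j\|$ are at most

$$\Delta_j=\frac{8\sqrt{2b\ell}}\lambda\sum_{h=2}^j\frac{h\sqrt{D_h}}{(j-h+1)^2}.$$

Young's convolution inequality and $\sum_pp^{-2}\le2$ now yield

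$$\sum_{j=1}^k\Delta_j^2\le\frac{512\,b\ell}{\lambda^2}\sum_{h=2}^kh^2D_h=\sum_{h=2}^k\frac{h^2}{8\lambda}D_h\le\sum_{h=1}^kA_{h-1}D_h.\tag{5}$$

**Second**, we bound the change of the potential

$$V_j=A_j\big(Q_S(x_j)-Q_S(x_S)\big)+\tfrac12\|z_j-x_S\|^2.$$

Define $u$ by $A_jx_j=A_{j-1}x_{j-1}+a_ju$. Convexity gives

$$A_jQ_S(x_j)-A_{j-1}Q_S(x_{j-1})-a_jQ_S(x_S)\le a_j\langle g_j,u-x_S\rangle-A_{j-1}D_j.$$

Substituting $a_jg_j=z_{j-1}-z_j$ and expanding the squares, we obtain

$$V_j-V_{j-1}\le\tfrac12\|u-z_j\|^2-\tfrac12\|u-z_{j-1}\|^2-A_{j-1}D_j.\tag{6}$$

Lemma 2 states that $\|\tilde g+\lambda_j(x_j-w)\|\le\frac14\lambda_j\|x_j-w\|$. Since $\lambda_j(x_j-w)=(u-\tilde z)/a_j$, this reads $\|u-\tilde z'\|\le\frac14\|u-\tilde z\|$. Consequently,

$$\|u-z_j\|^2\le\Big(\tfrac14\|u-z_{j-1}\|+\tfrac54\Delta_j\Big)^2\le\|u-z_{j-1}\|^2+2\Delta_j^2,$$

where the last step is Cauchy–Schwarz with $\frac1{16}+\frac{25}{32}\le1$. Thus (6) is at most $\Delta_j^2-A_{j-1}D_j$, and (5) gives $V_k\le V_0$.

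**Finally**, strong convexity turns $V_k\le V_0$ into

$$\gamma A_k\|x_k-x_S\|^2+\|z_k-x_S\|^2\le\|y-x_S\|^2.$$

By convexity of the squared norm, the left side is at least $(1+\gamma A_k)\|y^+-x_S\|^2$. Since $n-r\ge n/2$, we have $\gamma A_k\ge k^2n/(2^{15}b\kappa)\ge2^{10}/C^2$. ∎

## C Appendix: Proof of Theorem 1

We may assume $C\le8\sqrt\kappa$, because $\mathsf E\le1$ at $C=8\sqrt\kappa$.

**First**, we show that the invariant $\|y-x^*\|\le\rho$ is preserved when $\rho>C\epsilon$. Let $S$ be the set of the winning thread. If $C<8$, Lemma 3 and redundancy give

$$\|y^+-x^*\|\le\epsilon+\tfrac14(\rho+\epsilon)\le\tfrac78\rho.$$

If $C\ge8$, put $\omega=4/C\le1/2$. Lemma 3 implies $\|y^+-x_S\|^2\le(1-\omega^2)\|y-x_S\|^2$. Expanding,

$$2\langle y^+-y,x_S-y\rangle\ge\|y^+-y\|^2+\omega^2\|x_S-y\|^2\ge2\omega\|y^+-y\|\,\|x_S-y\|.$$

Hence $\langle v,x_S-y\rangle\ge\omega\|x_S-y\|$. This also holds if $y^+=y$, since then $y=x_S$.

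Let $\xi=\|y-x^*\|$. Redundancy gives $\langle v,x^*-y\rangle\ge\omega\xi-2\epsilon$. The step has length $\omega\rho/2$, so the new squared error is at most

$$\xi^2-\omega\rho(\omega\xi-2\epsilon)+\omega^2\rho^2/4.$$

On $0\le\xi\le\rho$, this expression is largest at $\xi=\rho$. Since $\epsilon<\omega\rho/4$, it is at most $\rho^2(1-\omega^2/4)=\rho^2(1-4/C^2)$.

The output is therefore within $C\epsilon$ of $x^*$, and the number of races is $O(C^2\ln(2+R/\epsilon))$.

**Second**, we bound the length of a race. At recursion depth $l\ge0$, a call to $\mathsf{Solve}$ from (c) makes at most $10^{l+1}$ requests, each with threshold at least $2^{l+7}b$. The depth is at most $\log_2n$, so $L=O(kn^4)$. The sequence of thresholds does not depend on the answers, so Lemma 1 applies. Moreover, $k=O(\sqrt\kappa)$.

Set aside the final request and requests (a) and (b) of iterations $1$ and $2$. Their coordinates contribute a factor of at most $(r+1)^5$ to $Z$. For the other coordinates, bound the indicator of $\sum m_j\lceil\beta_j\rceil\le r$ by $\exp(sr-s\sum m_j\lceil\beta_j\rceil)$, where $s>0$. Summing the geometric series gives

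$$\ln Z\le5\ln(r+1)+sr+\sum_{\text{other requests}}\psi(s\lceil\beta\rceil),\qquad\psi(x)=-\ln(1-e^{-x}).\tag{7}$$

We use $\psi(x)\le\ln(1+1/x)$, and $\psi(x)\le2e^{-x}$ for $x\ge1$. If $sb\ge1$, all requests inside $\mathsf{Solve}$ together contribute at most

$$k\sum_{l\ge0}2\cdot10^{l+1}\exp(-2^{l+7}sb)\le ke^{-sb}.$$

*Case $\Phi\le r$.* Here $b\le2r/\Phi$, so $k=O(1+\Phi)$. Take $s=1/b$, so that $sr\le\Phi$. Requests (a) and (b) contribute at most $2\sum_{j\le k}\ln(1+\pi(j)^8)=O(k)$, because $\sum_{j\le k}\log_2\pi(j)\le k$. Since $\mathsf E\ge\Phi\ln2$, (7) gives $\ln Z=O(\ln n+\mathsf E)$.

*Case $r<\Phi\le n$.* Here $b=1$ and $k=O(r(\Phi/r)^{3/2})$. Take $s=1+\frac32\ln(\Phi/r)$. The sum in (7) is at most $5ke^{-s}=O(r)$. Again $\ln Z=O(\ln n+\mathsf E)$.

*Case $\Phi>n$.* Here $\ln\binom nr\le r\ln(en/r)=O(\mathsf E)$.

In every case a race lasts $T_0=(n\kappa)^{O(1)}e^{O(\mathsf E)}$ rounds. Each round lists at most $1+kT_0$ points. Multiplying by the number of races proves the theorem. ∎

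## D Appendix: Proof of Theorem 2

The auxiliary notation of Section 3 is not used here. Fix integers $B$ and $q$ with

$$2\le B\le n/r,\qquad1\le q\le r/16,\qquad2^{39}B^2q^3\le\Phi^3.\tag{8}$$

We show that $B^q$ rounds do not suffice, and choose $B$ and $q$ in Section D.6.

### D.1 The labeled tree

Put

$$b=\Big\lfloor\frac r{16q}\Big\rfloor,\qquad m=\Big\lfloor\frac nb\Big\rfloor,\qquad W=\Big\lfloor\frac{3r}{2b}\Big\rfloor,\qquad N=2BW.$$

Then $16q\le r/b\le32q$, $r/b\le W\le48q$, and $W/m\le1.6\,r/n\le0.8$. Choose disjoint *groups* $G_1,\dots,G_m$ of $b$ agents each.

Take the complete $B$-ary tree of depth $q$. Label each internal node by a list of $16$ groups, with repetitions allowed. A set of groups *exposes* an internal node if it contains every group in the labels of that node and of its ancestors.

**Lemma 4.** *There is a labeling under which every set of at most $W$ groups exposes fewer than $W$ nodes.*

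*Proof.* Choose all entries independently and uniformly, and put $\beta=W/m$. If the conclusion fails, some set of exactly $W$ groups contains all labels of some subtree that has $W$ nodes and contains the root.

There are at most $(e/\beta)^W$ such sets. Listing the children present in breadth-first order shows that there are at most $\binom{BW}{W-1}\le(eB)^W$ such subtrees. The failure probability is therefore at most $(e^2B\beta^{15})^W$. This is less than $1$, since $e^2B\beta^{15}\le e^2\cdot1.6\cdot0.8^{14}<1$. ∎

Fix such a labeling. A depth-first traversal enters and leaves every node once. Number these events $0,\dots,M$ and call them *vertices*. Note that $B^q<M<4B^q$. Write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the two vertices of a node $v$. There are two kinds of directed edges.

- The *path edges* are the pairs $(j,j+1)$. For an internal node $v$, the path edge leaving $\mathrm{in}(v)$ is the *gate* of $v$.
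- For an internal node $v$, the *bridge* of $v$ is $(\mathrm{in}(v),\mathrm{out}(v))$. It is *owned* by all agents of the groups in the label of $v$.

The path edges with even tail form a matching. So do those with odd tail, and so do the bridges.

### D.2 The cost functions

We work at a convenient scale and rescale at the end. Set

$$\epsilon=64\sqrt N,\quad\Lambda=2C\epsilon,\quad\delta=\frac1N,\quad\tau=\frac b{18nN},\quad\theta=\frac\tau{\Lambda^2},\quad\eta=\frac\theta{56N\Lambda}.$$

These satisfy $N\eta\le1/4$ and $6\eta\sqrt N\Lambda\le\delta/2$.

Write $x=(a,y)\in\mathbb R^m\times\mathbb R^{d-m}$. Given unit vectors $u_0,\dots,u_M\in\mathbb R^{d-m}$, define the *potentials*

$$p_j=\langle u_j,y\rangle\quad(j<M),\qquad p_M=\langle u_M,y\rangle/\Lambda.$$

Each edge $e=(j,j')$ carries the linear constraint

$$p_j-p_{j'}\le\delta+t_e(a).\tag{9}$$

For the gate of $v$, the *toll* $t_e(a)$ is the sum of $a_g$ over the distinct groups $G_g$ in the label of $v$. All other tolls are zero.

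Let $P^{\rm even}$ be defined by $a\ge0$, $\|y\|\le5\Lambda$, and (9) for the path edges with even tail. Define $P^{\rm odd}$ likewise. Let $P_i$ be defined by $\|y\|\le5\Lambda$ and (9) for the bridges owned by agent $i$. These sets are closed and convex, and they contain the origin.

Let $a^{(i)}=36(n/b)\mathbf e_g-8\cdot\mathbf 1$ for $i\in G_g$, and $a^{(i)}=-8\cdot\mathbf 1$ for agents in no group. Here $\mathbf e_g$ is a coordinate vector and $\mathbf 1$ is the all-ones vector. Define

$$Q_i(x)=\frac12\|a-a^{(i)}\|^2+\frac\theta2\|y\|^2-\tau p_0+\frac12\sum_{P\in\{P^{\rm even},P^{\rm odd},P_i\}}\mathrm{dist}(x,P)^2.\tag{10}$$

For a closed convex set $P$, the function $\frac12\mathrm{dist}(x,P)^2$ is convex. Its gradient is $x-\Pi_P(x)$, where $\Pi_P$ is the projection, and this gradient is $1$-Lipschitz. Hence every $Q_i$ is $\theta$-strongly convex and has a $4$-Lipschitz gradient.

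**Lemma 5.** *Suppose $|\langle u_j,u_{j'}\rangle|\le\eta$ for all $j\ne j'$. Then every $x_S$ with $|S|\ge n-r$ lies within $\epsilon/2$ of $(28\cdot\mathbf 1,\Lambda u_M)$. In particular, the costs are $(r,\epsilon)$-redundant.*

We prove this in the next two subsections.

### D.3 An idealized problem

Fix $S$ with $|S|\ge n-r$, and put

$$\sigma_g=\frac{n|S\cap G_g|}{b|S|}\in[0,2].$$

The mean $\bar a$ of the vectors $a^{(i)}$ over $S$ has coordinates $\bar a_g=36\sigma_g-8$.

Call a group *weak* if $\sigma_g<1/3$. A weak group has more than $2b/3$ agents outside $S$, so there are at most $W$ weak groups. From now on, "exposed" refers to the set of weak groups.

Call the root and the children of exposed nodes *active*, and let $J$ be the set of their vertices. Then $0,M\in J$, and $|J|\le N$ by Lemma 4. The gates with both ends in $J$ are those of exposed nodes. The only edges leaving $J$ are the gates of active internal nodes that are not exposed.

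The *ideal problem* lives on $\mathbb R^m\times\mathbb R^J$. It is obtained from $Q_S$ by replacing $u_j$ with $\mathbf e_j$ for $j\in J$, keeping only the edges with both ends in $J$, and dropping the ball constraints. Write $\hat P$ for the set that replaces $P$. Let $(\hat a,\hat y)$ be the ideal minimizer. In this subsection $p_j$ denotes its potentials.

**First**, we describe optimality by a flow. Project $(\hat a,\hat y)$ onto one of the sets $\hat P$. Let $(\alpha,z)$ be the projection and $\lambda_e\ge0$ the multiplier of (9). Let $n_e$ be the gradient of $p_j-p_{j'}$, so $\|n_e\|^2\le2$. The edges of $\hat P$ form a matching, so their vectors $n_e$ are orthogonal. The optimality conditions for the projection give

$$\hat y-z=\sum_e\lambda_en_e,\qquad\lambda_e\|n_e\|^2=\big(p_j-p_{j'}-\delta-t_e(\alpha)\big)_+.\tag{11}$$

For a bridge, $\lambda_e$ is the same for all its owners. Let $c_e$ be the fraction of $S$ that owns the bridge $e$, and let $c_e=1$ for path edges. Call $c_e\lambda_e$ the *flow* on $e$. With $w_j=1$ for $j<M$ and $w_M=\Lambda^2$, stationarity in $\hat y$ reads

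$$\theta w_jp_j=\tau\,\mathbb 1[j=0]+\text{inflow}(j)-\text{outflow}(j).\tag{12}$$

By (11), positive flow goes only to a strictly lower potential. A vertex of minimum potential has no outflow, so (12) shows that all potentials are nonnegative. A vertex $j\ne0$ of maximum potential has no inflow, so it has $p_j\le0$. Hence $0\le p_j\le p_0$ for all $j\in J$.

All edges point forward. Summing (12) over an initial segment of $J$ therefore shows that every flow is at most $\tau$. Summing over all of $J$ gives

$$\sum_{j\in J\setminus\{M\}}p_j+\Lambda^2p_M=\Lambda^2,\qquad\text{and so }p_M\le1.\tag{13}$$

**Second**, we determine the tolls. For $s\in\{\text{even},\text{odd}\}$, the projection onto $\hat P^s$ has $\alpha^s=(\hat a+F^s)_+$. Here $F_g^s$ is the sum of $\lambda_e$ over the gates of $\hat P^s$ whose label contains $G_g$. Thus $0\le F^s_g\le N\tau\le1$, and $F_g^s=0$ unless $G_g$ is weak. Stationarity in $\hat a$ reads

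$$3\hat a=\bar a+\alpha^{\rm even}+\alpha^{\rm odd}.$$

Since $\alpha^s\ge\hat a$, we get $\hat a\ge\bar a$. If $\hat a_g>-1$, then $\alpha_g^s\le\hat a_g+1$, and so $\hat a_g\le\bar a_g+2$. Hence

$$\bar a_g\le\hat a_g\le\max\{-1,\bar a_g+2\}.\tag{14}$$

Two facts follow.

- **(i)** If $G_g$ is not weak, then $\alpha_g^s=\hat a_g=\bar a_g\ge4$.
- **(ii)** If $\sigma_g\le1/9$, then $\bar a_g\le-4$, so $\hat a_g\le-1$ and $\alpha_g^s=0$.

**Third**, we bound the potentials by following a route from $0$ to $M$ inside $J$. Suppose the route is at $\mathrm{in}(v)$ for an active internal node $v$. If some group in the label of $v$ has $\sigma_g>1/9$, take the bridge of $v$, which has $c_e\ge b/(9n)$. Otherwise $v$ is exposed, and we take its gate, whose toll vanishes by (ii). At every other vertex, take the path edge.

By (11), the potential drops along each edge of the route by at most

$$\delta+2\lambda_e\le\delta+18\tau n/b=2/N.$$

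The route has fewer than $N$ edges, so $p_0\le p_M+2\le3$. All potentials of $\hat y$ thus lie in $[0,3]$.

The same holds for every projection $z$. Indeed, when $\lambda_e>0$, projecting moves the two potentials of $e$ toward each other without reversing their order. In particular,

$$\|\hat y\|,\ \|z\|\le3\sqrt{N+\Lambda^2}\le4\Lambda.\tag{15}$$

**Finally**, we locate the ideal minimizer. By (13), $0\le\Lambda-\hat y_M\le3N/\Lambda$. Hence

$$\|\hat y-\Lambda\mathbf e_M\|\le4\sqrt N.\tag{16}$$

For a weak group, (14) gives $\bar a_g\le\hat a_g\le6$. Together with (i), this gives $|\hat a_g-28|\le|\bar a_g-28|=36|\sigma_g-1|$ for every $g$. With $s_g=|S\cap G_g|/b$, we have

$$\sum_g(\sigma_g-1)^2\le\sum_g|\sigma_g-1|\le\sum_g(1-s_g)+\sum_g(\sigma_g-s_g)\le\frac{2r}b\le\frac N2.$$

Therefore

$$\|\hat a-28\cdot\mathbf 1\|\le26\sqrt N.\tag{17}$$

### D.4 Proof of Lemma 5

Let $U$ be the matrix with columns $u_j$ for $j\in J$, and let $\Gamma=U^\top U$. Then $\|\Gamma-I\|\le N\eta\le1/4$. The matrix $V=U\Gamma^{-1}$ satisfies

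$$U^\top V=I,\qquad\|V\|\le5/4,\qquad\|V-U\|\le2N\eta.$$

We show that $\tilde x=(\hat a,V\hat y)$ is almost stationary for $Q_S$.

Fix one of the sets $P$, and let $(\alpha,z)$ be the ideal projection onto $\hat P$. We claim that $(\alpha,Vz)\in P$. The ball constraint holds by (15), and $\alpha\ge0$ whenever $P$ requires it. The potentials on $J$ equal those of $z$. For $j\notin J$,

$$|\langle u_j,Vz\rangle|\le\eta\sqrt N\,\|\Gamma^{-1}z\|\le6\eta\sqrt N\Lambda\le\delta/2.$$

Now check (9) for each edge of $P$.

- An edge with both ends in $J$ satisfies it because $(\alpha,z)\in\hat P$.
- An edge with tail outside $J$ has tail potential at most $\delta/2$, head potential at least $-\delta/2$, and a nonnegative toll.
- An edge leaving $J$ is the gate of an active node that is not exposed. Its label contains a group that is not weak, so its toll is at least $4$ by (i). Its potential drop is at most $3+\delta/2$.

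This proves the claim.

Next, the vector $\nu=(\hat a-\alpha,\,U(\hat y-z))$ is normal to $P$ at $(\alpha,Vz)$. Indeed, $(a',y')\in P$ implies $(a',U^\top y')\in\hat P$, and so

$$\langle\nu,(a',y')-(\alpha,Vz)\rangle=\langle\hat a-\alpha,a'-\alpha\rangle+\langle\hat y-z,U^\top y'-z\rangle\le0.$$

Thus $\frac12\mathrm{dist}(\cdot,P)^2$ has gradient $\nu$ at the point $(\alpha,Vz)+\nu$. The distance from this point to $\tilde x$ is $\|(V-U)(\hat y-z)\|\le16N\eta\Lambda$. The gradient at $\tilde x$ is therefore within $16N\eta\Lambda$ of $\nu$.

Apply the map $(a,y)\mapsto(a,Uy)$ to the ideal gradient at $(\hat a,\hat y)$, which is zero, and compare term by term with $\nabla Q_S(\tilde x)$. The three distance terms differ by at most $48N\eta\Lambda$ in total. The remaining terms differ by $\theta\|(V-U)\hat y\|\le8N\eta\Lambda$. Hence $\|\nabla Q_S(\tilde x)\|\le56N\eta\Lambda=\theta$, and strong convexity gives $\|x_S-\tilde x\|\le1$.

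Combining this with (16) and (17),

$$\|x_S-(28\cdot\mathbf 1,\Lambda u_M)\|\le1+26\sqrt N+5\sqrt N+2N\eta\Lambda\le32\sqrt N=\epsilon/2.\qquad∎$$

### D.5 The schedule hides $u_M$

For $1\le t\le B^q$, consider the bridges $(j,j')$ with $j<t\le j'$. Their nodes lie on one path from the root, so they have at most $16qb\le r$ owners in total. Let $S^t$ be a set of $n-r$ agents containing none of these owners. This schedule depends only on the labeling.

Draw $u_0,\dots,u_M$ independently and uniformly from the unit sphere. For a uniform unit vector $u\in\mathbb R^{d-m}$ and a fixed vector $v$, we have [20, Lemma 2.2]

$$\Pr\big[|\langle u,v\rangle|>\eta\|v\|\big]\le2e^{-(d-m)\eta^2/2}.\tag{18}$$

Start the algorithm at $x^0=(28\cdot\mathbf 1,0)$. We may assume that it uses at most $B^q$ rounds and $\mathcal N$ points whatever answers it receives. We compare its true run with a *simulated run*.

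In round $t$, assign a cut $h$ to each set $P$ occurring in (10) for an agent of $S^t$. Take $h=t$ for the one of $P^{\rm even},P^{\rm odd}$ that includes the edge $(t-1,t)$. Take $h=t-1$ for the other one and for $P_i$. In each case, no edge of $P$ joins a vertex $\le h$ to a vertex $>h$.

Let $P'$ be obtained from $P$ by deleting the constraints of edges with both ends beyond $h$. The simulated run answers with the values and gradients of (10), with each $P$ replaced by $P'$.

By induction, the simulated queries of round $t$ depend only on the algorithm's coins and $u_0,\dots,u_{t-1}$. Their answers depend in addition only on $u_t$. Moreover, the projection $(\alpha,z)$ of such a query onto $P'$ is independent of every $u_j$ with $j>h$, and it has $\|z\|\le5\Lambda$.

Outside the exceptional events of (18), this projection has $|p_j|\le5\Lambda\eta\le\delta/2$ for all $j>h$. It then satisfies every deleted constraint, so it is also the projection onto $P$. If this happens for all queries, the two runs coincide.

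Since $B^q<M$, the $y$-part $y_{\rm out}$ of the simulated output is independent of $u_M$. Outside one more exceptional event, $|\langle u_M,y_{\rm out}\rangle|\le\eta\|y_{\rm out}\|$. This implies

$$\|y_{\rm out}-\Lambda u_M\|\ge\Lambda\sqrt{1-\eta^2}\ge0.9\Lambda.$$

Including the pairs $u_j,u_{j'}$, we have used (18) at most $O(nM^2\mathcal N)$ times. Suppose $d-m$ is at least a sufficiently large constant times $\eta^{-2}\ln(nM\mathcal N)$. Then, with probability at least $0.99$, the hypothesis of Lemma 5 holds and the true output is at distance at least $0.9\Lambda-\epsilon/2>C\epsilon$ from every $x_S$.

By averaging, some fixed choice of $u_0,\dots,u_M$ satisfies the hypothesis of Lemma 5 and makes the algorithm fail with probability at least $0.99$. For this instance, $\|x^0-x^*\|\le\Lambda+\epsilon/2\le3C\epsilon$.

### D.6 Choice of parameters

Using $N\le96Bq$, $n/b\le32qn/r$ and (8),

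$$\frac4\theta=72\cdot2^{14}\,C^2N^2\,\frac nb\le2^{39}C^2B^2q^3\,\frac nr\le\kappa.$$

Multiplying the costs by $\gamma/\theta$ therefore gives Assumptions 1 and 2. The substitution $Q_i(x)\mapsto s^2Q_i(x/s)$ and a translation give any prescribed $\epsilon$ and $x^0$. Also $1/\eta=O(\kappa^2)$ and $\ln M=O(\kappa)$, so the dimension stated in the theorem suffices.

Finally, put $\Psi=\Phi/2^{14}\ge1$ and choose

$$q=\big\lfloor\min\{\Psi,r/16\}\big\rfloor,\qquad B=\max\big\{2,\lfloor\min\{\Psi,n\}/r\rfloor\big\}.$$

Then $Bq\le2\Psi$, so (8) holds. If $\Psi\le r$, then $q\ge\Psi/32$, while $\mathsf E\le\Phi=2^{14}\Psi$. If $\Psi>r$, then $q\ge r/32$ and $1+\min\{\Phi,n\}/r\le2^{15}B\le B^{16}$. In both cases $q\ln B\ge c\,\mathsf E$ for an absolute constant $c>0$. ∎

## E Appendix: Proof of Corollary 1

Put $K=r\kappa/n$. For the upper bound, take $C=\max\{2,\sqrt{K/(\alpha\ln T)^3}\}$. Then $\mathsf E\le\Phi\le\alpha\ln T$. If the constant $\alpha$ is small enough and $c_1$ is large enough, the cost in Theorem 1 is at most $T$.

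For the lower bound, let $\alpha'=\max\{2^{14},2/c\}$, assume $c_1\ge\alpha'$, and take $C=\sqrt{K/(\alpha'\ln T)^3}\le\sqrt\kappa$. Then $2^{14}\le\Phi=\alpha'\ln T\le r$. Hence $\mathsf E\ge\Phi/2$ and $e^{c\mathsf E}\ge T$. If $C\ge2$, Theorem 2 gives $\mathrm{err}(T)\ge C\epsilon$.

If $C<2$, it suffices to show that $\mathrm{err}(T)\ge\epsilon$. Let $x^0=0$ and keep agent $n$ silent forever. Take $Q_i(x)=\frac\gamma2\|x\|^2$ for $i<n$, and $Q_n(x)=\frac\gamma2\|x\mp v\|^2$ with $\|v\|=n\epsilon$. Then $x^*=\pm v/n$, and each $x_S$ is $0$ or $\pm v/|S|$. Both instances are admissible because $|S|\ge n/2$. The server cannot distinguish them, and their minimizers are $2\epsilon$ apart. ∎
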